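\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\var}{\mathsf{var}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\decDNNF}{\mathsf{dec}\textsf{-}\mathsf{DNNF}}
\newcommand{\FBDD}{\mathsf{FBDD}}
\newcommand{\kcps}{\mathsf{kcps}}
\newcommand{\kcpsp}{\mathsf{kcps}^{+}}
\newcommand{\MICE}{\mathsf{MICE}}
\newcommand{\SAT}{\mathsf{SAT}}
\newcommand{\sSAT}{\#\mathsf{SAT}}
\newcommand{\mSAT}{\mathsf{MaxSAT}}

\begin{document}
\title{Proof search in knowledge compilation proof systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  We study how fast the models of a CNF can be counted when its model count has
  a short proof. We consider Capelli's system $\kcps$, whose proofs are
  certified decision DNNF, and its extension $\kcpsp$ by resolution lemmas. If a
  CNF $F$ on $n$ variables has a proof of size $S$ in either system, then a
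  deterministic algorithm finds its model count, together with a $\kcpsp$ proof,
  in time $|F|^{O(1)}n^{O((n\log S)^{2/3})}$. The count can be computed within
  the same bound if $F$ has a $\MICE$ proof of size $S$. We also give evidence
  that the lemmas in the output cannot be avoided: if $\kcps$ proofs, or regular
  resolution refutations, could be found in time
  $2^{O(n^{1-\eta})}(|F|+S)^{O(1)}$ for some $0<\eta<1$, then 3-SAT with $m$
  clauses could be solved in time $2^{m^{1-\eta+o(1)}}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Top-down model counters branch on variables, split the formula into independent
components and cache their results. Their trace is a decision DNNF, $\decDNNF$
for short. Capelli~\cite{Capelli19} turned such circuits into a proof system for
$\sSAT$, called $\kcps$, by labeling each $0$-sink with a violated clause. He
also proposed to allow \emph{lemmas} as labels, that is, clauses that come with
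their own proof. We write $\kcpsp$ for the system in which lemmas are derived by
resolution. The calculus $\MICE$ was introduced later~\cite{FHR22,BHS24}. The
relative strength of such systems and their relation to solvers have been
studied in detail~\cite{BFHHK24,BHK26}. A short proof, however, only shows that
some sequence of choices leads quickly to the count. It does not tell us how to
make these choices.

For unsatisfiability, this search problem is classical. If a CNF on $n$
variables has a resolution refutation of size $S$, then some refutation can be
found in time $n^{O(\sqrt{n\log S})}$~\cite{CEI96,BP96,BW01}. Time polynomial in
$S$ and in the formula is impossible unless
$\mathsf{P}=\mathsf{NP}$~\cite{AM20}, also for regular
resolution~\cite{Bell20,BY24}. The hardness carries over to counting, but to the
best of our knowledge the algorithm has had no counterpart. The guarantees we
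know of concern special formulas. For monotone CNF of bounded width and degree,
the size of the best circuit is governed by
treewidth~\cite{ACMS20,Korhonen21}. For monotone $2$-CNF, branching without
caching can be searched in quasi-polynomial time~\cite{BKR23}. For general
formulas one has to ignore the short proof and run a worst-case algorithm. Even
at fixed clause width, the recent counting algorithm of OpenAI takes time
$2^{O(n(\log\log n)^2/\sqrt{\log n})}$ (see~\cite[Section 4.2]{KPSXZ26}).

In this paper, we give such a counterpart. If $F$ has a $\kcps$ or $\kcpsp$
proof of size $S$, we compute its model count and a $\kcpsp$ proof of it in time
\begin{equation}
  \label{eq:time}
  |F|^{O(1)}\cdot n^{O((n\log S)^{2/3})}.
\end{equation}
This is $2^{n^{2/3+o(1)}}$ when $|F|$ and $S$ are polynomial or
quasi-polynomial in $n$. The algorithm is deterministic, receives only $F$, and
assumes nothing about clause width or variable order. Within the same bound we
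count the models of formulas with a $\MICE$ proof of size $S$, and of Horn,
monotone or $2$-CNF formulas with an arbitrary $\decDNNF$ of size $S$. We then
show that search without lemmas behaves differently. Finding $\kcps$ proofs with
an exponent $n^{1-\eta}$ would give a polynomial saving in the exponent for
$3$-$\SAT$. The same holds for regular resolution, although general resolution
can be searched with an exponent close to $\sqrt n$. The earlier reductions
increase the number of variables polynomially and do not detect this difference.

The algorithm for resolution looks for narrow clauses, of which there are few. A
node of a counting proof must also specify the set of variables that it counts
over, and there are $2^n$ such sets. We therefore advance by $b$ variables at a
time, trying to produce far fewer than $2^b$ subproblems. If the unknown proof
always read the same $b$ variables first, we could guess them. The difficulty is
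that its choices depend on the values read. Our main step shows that it can be
followed for $b$ steps by reading $O(\sqrt b)$ batches of variables, of which
few turn out to be unnecessary. Each batch can be guessed, and the nodes reached
after it can be replaced by a solution to a set cover problem.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:upper} presents
the algorithm and its consequences, and Section~\ref{sec:lower} proves the
hardness of search without lemmas.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Assignments and CNF.} Throughout, $F$ is a CNF of length $|F|$,
without tautological clauses, on a set $X$ of $n\geq2$ variables. Its number of
models is $\#F$. Logarithms are in base $2$. We identify a partial assignment
$\rho$ with the set, and with the conjunction, of the literals that it
satisfies. Its domain is $\dom(\rho)$, and $\rho_Y$ is its part on the variables
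$Y$. We write $\rho\sigma$ for the union of two assignments with disjoint
domains. The \emph{restriction} $F|\rho$ is obtained by deleting satisfied
clauses and falsified literals. We regard it as a CNF on all of
$X\setminus\dom(\rho)$.

\paragraph{$\decDNNF$.} A $\decDNNF$ is a directed acyclic graph with one source
and with sinks labeled $0$ or $1$. Every other node has two outgoing edges. It
is either a \emph{decision node}, which tests a variable and has one edge for
each value, or an \emph{$\wedge$-node}, which computes the conjunction of its
children. No path tests a variable twice, and no variable is tested below both
children of an $\wedge$-node. The \emph{size} is the number of nodes. An $\FBDD$
is a $\decDNNF$ without $\wedge$-nodes. Models of a $\decDNNF$ can be counted in
polynomial time.

We identify a path with the partial assignment given by its decisions. If $u$ is
reachable from $v$, then $\kappa(v,u)$ is the set of literals that lie on
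\emph{every} path from $v$ to $u$. We write $\kappa(u)$ when $v$ is the source.

\paragraph{Proof systems.} A $\decDNNF$ is \emph{certified} if every $0$-sink
$z$ is labeled with a clause $C_z$ that is falsified by $\kappa(z)$. These are
the correct certified $\decDNNF$ of~\cite{Capelli19}. A \emph{$\kcps$ proof} for
$F$ is a certified $\decDNNF$ that computes $F$ and whose labels are clauses of
$F$. A \emph{$\kcpsp$ proof} consists of a certified $\decDNNF$ that computes
$F$ and a resolution derivation of its labels from $F$. Its size is the number
of nodes plus the number of clauses in the derivation. Both kinds of proof can
be checked in polynomial time~\cite{Capelli19}. A $\kcps$ proof of size $S$ is a
$\kcpsp$ proof of size at most $2S$.

\paragraph{Searching for refutations.} The size of a resolution derivation is
its number of clauses, initial ones included. We use two standard facts. A
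refutation of $F|\rho$ lifts to a derivation from $F$ of a clause falsified by
$\rho$. Conversely, such a derivation restricts to a refutation of $F|\rho$.
Neither operation increases the size.

\begin{theorem}[\cite{CEI96,BP96}]
  \label{thm:res}
  Given a CNF $H$ on at most $n$ variables and $S\geq 2$, one can, in time
  $|H|^{O(1)}n^{O(\sqrt{n\log S})}$, either find a resolution refutation of $H$
  or conclude that none has size at most $S$.
\end{theorem}
\begin{proof}
  We recall the argument, since we need it for unbounded clause width. Let
  $w=\lceil\sqrt{n\log S}\rceil$. Say that $H$ has rank $0$ if it has a
  refutation in which all clauses have width at most $w$. For $r\geq1$, it has
  rank at most $r$ if it has rank $0$ or if, for some literal $\ell$, the ranks
  of $H|\ell$ and $H|\neg\ell$ are at most $r-1$ and $r$. Restrictions do not
  increase the rank, so we may commit to any $\ell$ for which $H|\ell$ has rank
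  at most $r-1$. Thus rank at most $r$ is tested, and a refutation built, in
  time $|H|^{O(1)}n^{O(w+r)}$. In any refutation, some literal occurs in at
  least a fraction $w/2n$ of the clauses wider than $w$, and satisfying it
  removes them. Hence size $S$ implies rank $O(n\log S/w)$. \qed
\end{proof}

\section{Searching for proofs with lemmas}
\label{sec:upper}

\subsection{Consequences of a short proof}

We first extract two properties from a short proof. Both pass to restrictions,
so our algorithm will never have to undo its progress. Call $F$
\emph{$S$-refutable} if every unsatisfiable restriction of $F$ has a resolution
refutation of size at most $S$.

\begin{lemma}
  \label{lem:refutable}
  If $F$ has a $\kcpsp$ proof of size $S$, then $F$ is $S$-refutable. If $F$ is
  unsatisfiable and has a $\kcps$ proof of size $S$, then it has one of size at
  most $S$ that is an $\FBDD$ with only $0$-sinks.
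\end{lemma}
\begin{proof}
  Let $F|\rho$ be unsatisfiable. Call a node \emph{dead} if its function becomes
  $0$ under $\rho$. Starting from the source, which is dead, we keep the
  following edges. At an $\wedge$-node we keep one edge to a dead child, which
  exists because the children share no variable. At a test of a variable in
  $\dom(\rho)$ we keep the edge that agrees with $\rho$. At any other test we
  keep both edges. Only dead nodes are reached. For $\rho=\emptyset$, bypassing
  the $\wedge$-nodes proves the second claim.

  Going bottom-up, we give each reached node a clause that is falsified by
  $\rho\cup\pi$ for every kept path $\pi$ from the source to that node. A sink
  gets its label. A node with one kept edge gets the clause of its child. A test
  of $x\notin\dom(\rho)$ gets the clause of a child if that clause does not
  mention $x$, and otherwise the resolvent of the two clauses on $x$. The clause
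  of the source is falsified by $\rho$, and its derivation from $F$ has size at
  most $S$. \qed
\end{proof}

An $\FBDD$ is \emph{uniform} if every source-sink path tests all the variables.
All paths from the source to a node $v$ then test the same set $X_v$, and $v$
computes a function $f_v$ of the other variables. An $\FBDD$ for a CNF $G$ is
\emph{explained} if $G\wedge\kappa(z)$ is unsatisfiable for every $0$-sink $z$.
The next lemma is the simulation of Beame et al.~\cite{BLRS13}, in which we keep
track of the labels.

\begin{lemma}
  \label{lem:flat}
  There is a constant $c\geq1$ such that, if $F$ has a $\decDNNF$ $D$ of size at
  most $S$, where $S\geq2$, then every restriction of $F$ has a uniform $\FBDD$
  of size at most $2^{c\log S\log n}$. If $D$ is certified and $F$ implies its
  labels, then these $\FBDD$ are explained.
\end{lemma}
\begin{proof}
  Replace each node whose subcircuit tests no variable by a sink below it that
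  has the same value. Now evaluate $D$ with a stack. At an $\wedge$-node, enter
  a child with the fewest variables and push the other. At a $1$-sink, pop the
  next node, or accept if there is none. At a $0$-sink $z$, halt in $z$. The
  number of variables at least halves from one pending $\wedge$-node to the
  next, so the stack has height at most $\log n+1$. The reachable pairs of a
  decision node and a stack are thus the inner nodes of a branching program for
  $F$, and there are at most $(S+1)^{\log n+2}$ of them.

  For such a pair $p$, let $V(p)$ be the set of variables tested in the
  subcircuits of its current and stacked nodes. Put $V(p)=\emptyset$ for a sink.
  These subcircuits have disjoint variables, so an edge from $p$ to $p'$ that
  tests $x$ satisfies $x\in V(p)$ and $V(p')\subseteq V(p)\setminus\{x\}$. On
  this edge, insert dummy tests of the other variables of $V(p)\setminus V(p')$.
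  Before the source $p_0$, insert dummy tests of $X\setminus V(p_0)$. This gives
  a uniform $\FBDD$ of the required size. Every path from its source to a
  $0$-sink $z$ contains the decisions of a path of $D$ from the source to $z$.
  In the certified case, $\kappa(z)$ therefore falsifies $C_z$, and the $\FBDD$
  is explained.

  For $F|\rho$, bypass the tests of $\dom(\rho)$ according to $\rho$ and delete
  unreachable nodes. For each remaining $0$-sink, the old set $\kappa(z)$ is
  contained in the union of $\rho$ and the new one. Hence an explained $\FBDD$
  stays explained. \qed
\end{proof}

In an explained $\FBDD$, the literals shared by merging paths suffice to justify
the merge.

\begin{lemma}
  \label{lem:entail}
  In an explained uniform $\FBDD$ for $G$, if $u$ is reachable from $v$, then
  $f_v\wedge\kappa(v,u)\Rightarrow f_u$.
\end{lemma}
\begin{proof}
  Suppose that an assignment $\beta$ of the variables outside $X_v$ satisfies
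  $f_v$ and $\kappa(v,u)$ but not $f_u$. Then $\beta$ contains a path $\theta$
  from $u$ to a $0$-sink $z$. Fix a path $\sigma$ from the source to $v$. We have
  $\kappa(z)\subseteq\sigma\pi\theta$ for every path $\pi$ from $v$ to $u$, so
  $\kappa(z)\subseteq\sigma\cup\kappa(v,u)\cup\theta\subseteq\sigma\beta$. But
  $\sigma\beta$ is a model of $G$, a contradiction. \qed
\end{proof}

\subsection{Reading variables in batches}
\label{sec:batches}

Fix integers $L\geq1$ and $q\geq4L$, and put
\[
  b=q^2,\qquad \gamma=1/q,\qquad \varepsilon=L/q\leq 1/4 .
\]
Consider a uniform $\FBDD$ of size at most $2^L$ on more than $b$ variables. Let
$U$ be the set of nodes $u$ with $|X_u|=b$. For a node $v$ with $|X_v|\leq b$,
let $U(v)\neq\emptyset$ be the set of nodes of $U$ reachable from $v$.

We describe a strategy that follows the $\FBDD$ from the source to $U$ in few
rounds. It knows the $\FBDD$ and is only used in the analysis. It predicts which
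variables will be tested by multiplicative weights~\cite{LW94}, treating the two
kinds of error asymmetrically as in~\cite{HLL00}. If the current node is $v$ and
the set of variables read so far is $R$, then a node $u\in U(v)$ has
\emph{weight} $(1+\gamma)^{|R\setminus X_u|}$. Let $\Phi(v,R)$ be the total
weight of $U(v)$.

A \emph{stage} is a triple $(v,R,k)$, where $k$ counts the rounds. The first
stage consists of the source, $R=\emptyset$ and $k=0$. A stage with $v\in U$ has
no successor. Otherwise, we play one round:
\begin{enumerate}
\item While there is $x\notin R$ such that the nodes $u\in U(v)$ with
  $x\notin X_u$ carry at most a fraction $\varepsilon$ of the current weight,
  add $x$ to $R$. Call the resulting set $R^+$.
\item For each assignment $\alpha$ of $R^+\setminus X_v$, follow $\alpha$ from
  $v$ up to the first node $v'$ that belongs to $U$ or tests a variable outside
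  $R^+$. We call $v'$ the \emph{exit} of $\alpha$, and $(v',R^+,k+1)$ is a
  successor stage.
\end{enumerate}
Every stage obtained in this way satisfies $X_v\subseteq R$.

\begin{lemma}
  \label{lem:batches}
  Every stage $(v,R,k)$ with $v\notin U$ satisfies $k\leq2q$ and
  $|R^+|\leq b+8Lq\leq3b$.
\end{lemma}
\begin{proof}
  Initially $\Phi\leq2^L$. Adding a variable in the first step multiplies $\Phi$
  by at most $1+\varepsilon\gamma$. An exit $v'\notin U$ tests some
  $x\notin R^+$, and every $u\in U(v')$ has $x\in X_u$. Since $x$ was not added,
  $\Phi(v',R^+)\leq(1-\varepsilon)\Phi(v,R^+)$. Let $w=\max(0,|R^+|-b)$. With
  respect to $R^+$, every node of $U(v)$ has weight at least $(1+\gamma)^w$.
  Therefore
  \[
    (1+\gamma)^w\;\leq\;\Phi(v,R^+)\;\leq\;
    2^L(1+\varepsilon\gamma)^{b+w}(1-\varepsilon)^k .
  \]
  Taking natural logarithms gives
  $\gamma w/2\leq L+\varepsilon\gamma(b+w)-\varepsilon k$. As
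  $\varepsilon\gamma b=L$ and $\varepsilon\leq1/4$, we get
  $\gamma w/4+\varepsilon k\leq2L$. Hence $k\leq2q$ and $w\leq8Lq\leq2b$. \qed
\end{proof}

\subsection{The algorithm}
\label{sec:algo}

We cannot guess the strategy, since one round may have $2^L$ exits. Instead we
look for any small family of objects that behave like exits. The search has a
\emph{certifying mode}, which produces proofs, and a \emph{plain mode}, which
only compiles.

\begin{definition}
  Let $H$ be a restriction of $F$. A \emph{shortcut} of $H$ is a pair
  $(\pi,\lambda)$ of partial assignments of its variables with
  $\lambda\subseteq\pi$. In certifying mode we require
  $H\wedge\lambda\Rightarrow H|\pi$. In plain mode we only require
  $\lambda=\emptyset$. The shortcut \emph{covers} a partial assignment $\alpha$
  if $\dom(\pi)\subseteq\dom(\alpha)$, $\lambda\subseteq\alpha$, and
  $H|\alpha_{\dom(\pi)}$ is equivalent to $H|\pi$.
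\end{definition}

A restriction of $F$ implies a clause $C$ on its variables exactly when its
further restriction by $\neg C$ is unsatisfiable. Each condition in the
definition thus amounts to $O(|F|)$ \emph{queries}, each asking whether a
restriction of $F$ is unsatisfiable.

Unlike exits, the shortcuts that we find may cover an assignment several times,
and choosing among them may require variables outside $\dom(\pi)$. To count each
model only once, we carry these variables along in a set $W$ of variables that
have been read but not yet used.

Let $G$ be a restriction of $F$ on more than $b$ variables. A \emph{position} is
a triple $(\sigma,W,k)$, where $\sigma$ is a partial assignment of the variables
of $G$, $W$ is a set of variables of $G|\sigma$, $|\sigma|+|W|\leq3b$ and
$0\leq k\leq2q+1$. It is \emph{final} if $|\sigma|=b$ and $|W|\leq8Lq$. Put
$T=3b\cdot2^L$.

We \emph{mark} positions by decreasing value of $k$. All final positions are
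marked. For a non-final position with $k\leq2q$, we try every set
$Y\supseteq W$ of variables of $G|\sigma$ with $|\sigma|+|Y|\leq3b$:
\begin{enumerate}
\item List the shortcuts $(\pi,\lambda)$ of $G|\sigma$ such that
  $\dom(\pi)\subseteq Y$ and $(\sigma\pi,Y\setminus\dom(\pi),k+1)$ is marked.
\item Select up to $T$ of them greedily, each time covering as many new
  assignments of $\{0,1\}^Y$ as possible.
\end{enumerate}
If all of $\{0,1\}^Y$ is covered for some $Y$, we mark the position and store
one such $Y$ with its selected shortcuts. There are $n^{O(b)}$ positions and
sets $Y$, and for each of them $2^{O(b)}$ shortcuts and assignments. The marking
therefore takes $|F|^{O(1)}n^{O(b)}$ steps and queries.

\begin{lemma}
  \label{lem:marked}
  Suppose that $G$ has a uniform $\FBDD$ of size at most $2^L$, which is
  explained if we are in certifying mode. If all queries are answered correctly,
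  then $(\emptyset,\emptyset,0)$ is marked.
\end{lemma}
\begin{proof}
  We show, by decreasing induction on $k$, that $(\sigma,R\setminus X_v,k)$ is
  marked for every stage $(v,R,k)$ and every path $\sigma$ from the source to
  $v$. By Lemma~\ref{lem:batches}, this triple is a position, and it is final if
  $v\in U$.

  Otherwise $k\leq2q$, and $Y=R^+\setminus X_v$ is one of the sets tried. For
  each exit $v'$, choose a path $\pi$ from $v$ to $v'$. Then
  $\dom(\pi)=X_{v'}\setminus X_v\subseteq Y$, and the formulas $G|\sigma$ and
  $G|\sigma\pi$ compute $f_v$ and $f_{v'}$. Take $\lambda=\emptyset$ in plain
  mode and $\lambda=\kappa(v,v')$ in certifying mode. By
  Lemma~\ref{lem:entail}, $(\pi,\lambda)$ is a shortcut, and by induction it is
  listed. It covers every $\alpha$ with exit $v'$, because $\alpha_{\dom(\pi)}$
  is also a path from $v$ to $v'$.

  Thus at most $2^L$ listed shortcuts cover $\{0,1\}^Y$, and each greedy step
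  covers at least a fraction $2^{-L}$ of what remains. After $T$ steps, at most
  $2^{3b}e^{-3b}<1$ assignments remain. \qed
\end{proof}

We can now state our two main results, which have a common proof.

\begin{theorem}
  \label{thm:main}
  There is a deterministic algorithm that, given a CNF $F$ on $n$ variables,
  outputs $\#F$ and a $\kcpsp$ proof for $F$. If $S\geq2$ and $F$ has a $\kcps$
  or $\kcpsp$ proof of size at most $S$, then it runs in time
  $|F|^{O(1)}n^{O((n\log S)^{2/3})}$.
\end{theorem}

\begin{theorem}
  \label{thm:plain}
  There is a deterministic algorithm that, given a CNF $F$ on $n$ variables,
  outputs $\#F$ and an $\FBDD$ for $F$. It runs in time~\eqref{eq:time} for
  every $S\geq2$ such that $F$ has a $\decDNNF$ of size at most $S$ and is
  $S$-refutable. The second assumption can be dropped if an oracle decides the
  satisfiability of restrictions of $F$.
\end{theorem}

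\begin{proof}
  We use certifying mode for Theorem~\ref{thm:main} and plain mode for
  Theorem~\ref{thm:plain}. In the first case, doubling $S$ if necessary, $F$ has
  a $\kcpsp$ proof of size at most $S$, and it is $S$-refutable by
  Lemma~\ref{lem:refutable}. Assume for now that $S$ is known. All queries are
  then answered correctly by Theorem~\ref{thm:res} or by the oracle. Put
  \[
    L=\lceil c\log S\log n\rceil,\qquad q=\lceil(n\log S)^{1/3}\rceil,\qquad
    b=q^2 .
  \]

  \emph{Construction.} We compile restrictions $G$ of $F$ recursively, starting
  with $F$. In the base case, $G$ has at most $b$ variables and we output its
  complete decision tree. If $q<4L$, we treat $F$ itself as a base case. This is
  within the time bound, since then
  $q^2\log n>n\log S\log n/(4L)=\Omega(n)$. So assume $q\geq4L$.

  If $G$ has more than $b$ variables, we run the marking. By
  Lemmas~\ref{lem:flat} and~\ref{lem:marked}, it marks
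  $(\emptyset,\emptyset,0)$. Unfold the stored choices into a tree with this
  root, in which a non-final position has one child for each selected shortcut.
  Each vertex $(\sigma,W,k)$ of the tree receives one \emph{entry} for every
  $\beta\in\{0,1\}^W$. The entry $\beta$ will compute $G|\sigma\beta$ without
  testing any variable of $\dom(\sigma)\cup W$.
  \begin{itemize}
  \item If the position is final, link the entry $\beta$ to the result of a
    recursive call on $G|\sigma\beta$.
  \item Otherwise, attach to the entry $\beta$ a complete decision tree on
    $Y\setminus W$. Together with $\beta$, each leaf determines some
    $\alpha\in\{0,1\}^Y$. Choose one selected shortcut $(\pi,\lambda)$ that
    covers $\alpha$, and link the leaf to the entry
    $\beta'=\alpha_{Y\setminus\dom(\pi)}$ of the corresponding child.
  \end{itemize}
  In the second case, $G|\sigma\alpha$ is equivalent to $G|\sigma\pi\beta'$ by
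  the definition of covering, and the child tests no variable of
  $\dom(\sigma)\cup Y$. By induction, all entries behave as announced.
  Contracting the links and deleting unreachable nodes gives an $\FBDD$ for $F$,
  from which we compute $\#F$.

  \emph{Certification.} In certifying mode, we give each tree vertex
  $(\sigma,W,k)$ a partial assignment $K$ such that
  \begin{enumerate}
  \item[(a)] $F\wedge K\Rightarrow G|\sigma$, and
  \item[(b)] every path from the source of the whole $\FBDD$ to the entry
    $\beta$ contains $K\cup\beta$.
  \end{enumerate}
  Here a base case counts as a single vertex with $\sigma=W=\emptyset$. The
  first call starts with $K=\emptyset$. The child for a shortcut
  $(\pi,\lambda)$ gets $K\cup\lambda$. Property (a) is preserved by the
  definition of a shortcut. Property (b) is preserved because a path through the
  leaf $\alpha$ contains $K\cup\alpha$, and $\lambda\cup\beta'\subseteq\alpha$.
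  A recursive call on $G|\sigma\beta$ starts with $K\cup\beta$, which also
  preserves both properties.

  Each $0$-sink is a leaf $\alpha$ of a base case. By (b), every path to it
  contains $K\alpha$, and by (a), $F|K\alpha$ is unsatisfiable. We refute this
  restriction using Theorem~\ref{thm:res}, lift the refutation to a derivation
  of a clause falsified by $K\alpha$, and label the sink with that clause. The
  result is a $\kcpsp$ proof.

  \emph{Running time.} The tree of one call has at most $T^{2q+1}$ leaves. Since
  $b<n\leq2^L$, the call makes at most $T^{2q+1}2^{8Lq}=2^{O(Lq)}$ recursive
  calls. Each of them has at least $b$ fewer variables, so the recursion has
  depth at most $n/q^2$, and there are $2^{O(nL/q)}$ calls in total. As
  $Lq\leq b$, each call takes $|F|^{O(1)}n^{O(b)}$ steps and queries. Each query
  costs $|F|^{O(1)}n^{O(\sqrt{n\log S})}$. Both $nL/q$ and $b\log n$ are
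  $O((n\log S)^{2/3}\log n)$, which proves~\eqref{eq:time}.

  \emph{Unknown size.} We try $S=2,4,8,\dots$. A restriction is declared
  unsatisfiable only if a refutation is found or the oracle says so. An attempt
  is abandoned if some root is unmarked or some label is not found. Every
  accepted implication is true, so a completed attempt is correct. The time
  bound for an attempt does not depend on the guess being large enough, and the
  first guess that is large enough succeeds. \qed
\end{proof}

\subsection{Other proof systems}
\label{sec:other}

\paragraph{The calculus $\MICE$.} We use the polynomially equivalent
presentation of Beyersdorff et al.~\cite{BHS24}. A line $(H,A,d)$ states that
the CNF $H$ has $d$ models extending the partial assignment $A$ of $\var(H)$. A
proof for $F$ ends with a line $(F,\emptyset,d)$. The counts play no role in our
argument, so we omit them from the rules.
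\begin{itemize}
\item \emph{Axiom:} derive $(\emptyset,\emptyset)$.
\item \emph{Extension:} from $(H_1,A_1)$ derive $(H,A)$, if $H_1\subseteq H$,
  $A_1=A_{\var(H_1)}$ and $A$ satisfies $H\setminus H_1$.
\item \emph{Join:} from $(H_1,A_1)$ and $(H_2,A_2)$ derive
  $(H_1\cup H_2,A_1\cup A_2)$, if $A_1$ and $A_2$ are consistent and both assign
  all of $\var(H_1)\cap\var(H_2)$.
\item \emph{Composition:} from lines $(H,A_i)$, where the $A_i$ are distinct
  extensions of $A$ with a common domain, derive $(H,A)$. The proof must include
  a resolution refutation of $H\wedge A\wedge\bigwedge_i\neg A_i$.
\end{itemize}

\begin{corollary}
  \label{cor:mice}
  If $F$ has a $\MICE$ proof of size $S\geq2$, then $\#F$ can be computed from
  $F$ in time~\eqref{eq:time}.
\end{corollary}
\begin{proof}
  A $\MICE$ proof yields a $\decDNNF$ for $F$ of size
  $S^{O(1)}$~\cite{BHS24}. By Theorem~\ref{thm:plain}, it suffices to show that
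  $F$ is $S^{O(1)}$-refutable. Delete unused lines, so that $H\subseteq F$ in
  every line, and fix $\rho$ with $F|\rho$ unsatisfiable. Let $A^\rho$ be $A$
  completed by $\rho$ outside $\dom(A)$. Call a line \emph{dead} if
  $H\wedge A^\rho$ is unsatisfiable. For each dead line in turn, we derive from
  $H$ a clause falsified by $A^\rho$.

  The axiom is not dead. In an extension or a join, $A^\rho$ agrees with
  $A_i^\rho$ on $\var(H_i)$. If the conclusion is dead, then the side conditions
  force some premise to be dead, and we reuse its clause. For a dead conclusion
  of a composition, restrict the given refutation by $A^\rho$. If $A_i$ is
  inconsistent with $A^\rho$, the clause $\neg A_i$ disappears. Otherwise
  $A_i^\rho=A_i\cup A^\rho$, so the premise is dead, and after restriction its
  clause is contained in $\neg A_i$. We use these clauses in place of the
  $\neg A_i$ and lift the refutation. Each refutation in the proof is replayed
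  at most once, and the last line gives a clause falsified by $\rho$. \qed
\end{proof}

\paragraph{Proofs for $\mSAT$.} Let $F$ have $m$ clauses, and let $\tilde F$ be
obtained by adding a fresh literal $\neg s_C$ to each clause $C$. A
$\kcps(\mSAT)$ proof for $F$ is a $\kcps$ proof for $\tilde F$, and the optimum
can be read from any $\decDNNF$ for $\tilde F$~\cite{Capelli19}. If such a proof
of size $S$ exists, Theorem~\ref{thm:main} therefore computes and certifies the
optimum in time~\eqref{eq:time}, with $n+m$ in place of $n$.

\paragraph{Circuits without certificates.} Restrictions of Horn, monotone and
$2$-CNF formulas can be tested for satisfiability in polynomial time. The oracle
version of Theorem~\ref{thm:plain} gives the following.

\begin{corollary}
  A Horn, monotone or $2$-CNF formula that has a $\decDNNF$ of size $S\geq2$ can
  be compiled into an $\FBDD$, and its models counted, in time~\eqref{eq:time}.
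\end{corollary}

\section{Searching for proofs without lemmas}
\label{sec:lower}

The algorithm of Theorem~\ref{thm:main} uses lemmas even when $F$ has a short
proof without them. We now show that this is unlikely to be avoidable.

\begin{theorem}
  \label{thm:hard}
  From a $3$-CNF $\varphi$ with $m$ clauses, one can compute in polynomial time
  an unsatisfiable CNF $F$ on $n$ variables, where $m\leq n\leq m\log^{O(1)}m$,
  with clauses of width $O(\log n)$, such that:
  \begin{itemize}
  \item if $\varphi$ is satisfiable, then $F$ has a $\kcps$ proof of size
    $n^{O(1)}$;
  \item otherwise, every $\kcps$ proof for $F$ has size $2^{\Omega(n/\log n)}$.
  \end{itemize}
\end{theorem}

The formula asks for a chain of pointers to be followed. Each pointer is stored
in three blocks, and reading one of them amounts to choosing a literal in a
clause. At the end of the chain, one more block must be inspected. If the chosen
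literals are consistent, an unread block is always available. If they are far
from consistent, many blocks have to be remembered. Forcing a second use of
variables is the idea behind the separations of regular and general
resolution~\cite{AJPU07,Urquhart11,VEJN20}, and the conflicts below are those of
the FGLSS graph~\cite{FGLSS96}.

\begin{proof}
  We use the PCP theorem of quasi-linear length~\cite{BS08,Dinur07}. For a
  constant $\delta>0$, it computes in polynomial time a $3$-CNF $\psi$ with
  $t\leq m\log^{O(1)}m$ clauses. If $\varphi$ is satisfiable, so is $\psi$.
  Otherwise, every assignment falsifies at least $\delta t$ clauses of $\psi$.
  By repeating literals and clauses, we assume that $t\geq m$ and that each
  clause has three literals. The \emph{slot} $(v,a)$ is the $a$-th place of the
  $v$-th clause. A \emph{conflict} is a pair of slots with complementary
  literals. We assume that a conflict $\chi_0$ exists, adding two clauses
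  $y\vee y'$ and $\neg y\vee y'$ on fresh variables and decreasing $\delta$ if
  necessary.

  \emph{The formula.} Each slot $(v,a)$ has a block $B_{v,a}$ of
  $r=\Theta(\log t)$ variables, so that $n=3tr$. An assignment of this block
  \emph{holds} a value, which is either an index in $\{v+1,\dots,t\}$ or a
  conflict. We choose the encoding so that every value occurs and complementing
  all $r$ bits preserves the value. For instance, add the first bit to the
  others modulo $2$ and decode the result.

  Consider a slot $(u,a)$, a conflict $\chi$, a slot $e\in\chi$ and a slot
  $(v,a')$ with $v<u$. For every assignment $\tau$ of
  $B_{v,a'}\cup B_{u,a}\cup B_e$ in which $B_{v,a'}$ holds $u$ and $B_{u,a}$
  holds $\chi$, the formula $F$ has the clause $\neg\tau$. For $u=1$ we do the
  same without the block $B_{v,a'}$. Note that $\neg\tau$ mentions every
  variable of $B_e$. There are $t^{O(1)}$ clauses, of width at most $3r$. The
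  formula is unsatisfiable: starting at $B_{1,1}$ and following the increasing
  indices through the blocks $B_{u,1}$, we must reach a block that holds a
  conflict.

  \emph{The satisfiable case.} Fix a model of $\psi$, and choose in each clause
  $v$ a slot $(v,a_v)$ with a true literal. Our $\FBDD$ first reads $B_{1,a_1}$.
  While the current block holds an index $u$, it moves to $B_{u,a_u}$,
  remembering only the last two blocks and their contents. When it finds a
  conflict $\chi$, some slot $e\in\chi$ has not been chosen, so $B_e$ has not
  been read on any path. It reads $B_e$ and stops at a $0$-sink labeled with the
  corresponding clause. This is a $\kcps$ proof of size $t^{O(1)}2^{O(r)}$.

  \emph{The unsatisfiable case.} By Lemma~\ref{lem:refutable}, we may assume
  that the proof is an $\FBDD$ with only $0$-sinks. We follow a random path from
  its source. An index $v$ becomes \emph{visited} when a variable of one of its
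  three blocks is tested for the first time. Call this variable $x_v$, and let
  $B_{v,a_v}$ be its block. At that moment we choose a value for $v$. If $v$ is
  the least unvisited index, the value is the next unvisited index. Otherwise it
  is $\chi_0$. We fix contents holding this value for all three blocks, and
  complement them according to a fresh fair coin. All tests on these blocks are
  answered from these contents. In particular, the answer for $x_v$ is uniform
  and independent of the past. We stop just after the test that brings the
  number of visited indices to $t-1$.

  An index that is equal to $1$ or is the value of another index is the least
  unvisited index until it is visited. Hence no such index receives a conflict
  as its value, and the fixed blocks falsify no clause of $F$. The path
  therefore meets no sink. Let $z$ be the node where we stop, and let $h$ be the
  remaining unvisited index.

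  Among the $t-1$ slots $(v,a_v)$, take a maximal family $\mathcal M$ of
  disjoint conflicts. The literals of the other slots are consistent, so
  $t-1-2|\mathcal M|\leq(1-\delta)t$. Thus
  $|\mathcal M|\geq\mu:=\lceil(\delta t-1)/2\rceil$.

  Fix $\chi\in\mathcal M$, and complete the assignment by letting the three
  blocks of $h$ hold $\chi$. It leads from $z$ to a sink along a path $\theta$.
  The label of this sink is falsified, so it is a clause with $u=h$ and with
  conflict $\chi$. It thus mentions $x_v$ for some $(v,a_v)\in\chi$. Since $x_v$
  was tested before $z$, it is not tested on $\theta$. Yet every path from the
  source to $z$, followed by $\theta$, falsifies the label. Hence $\kappa(z)$
  assigns $x_v$. As the conflicts of $\mathcal M$ are disjoint, $\kappa(z)$
  assigns at least $\mu$ of the variables $x_v$.

  Now fix a node $z$. For the process to stop there, it must meet at least $\mu$
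  variables $x_v$ in $\dom(\kappa(z))$, and its answers for the first $\mu$ of
  them must agree with $\kappa(z)$. This has probability at most $2^{-\mu}$. The
  process always stops, so there are at least $2^\mu=2^{\Omega(n/\log n)}$
  nodes. \qed
\end{proof}

\begin{corollary}
  \label{cor:hard}
  Let $0<\eta<1$. Suppose that an algorithm finds a $\kcps$ proof for every CNF
  $F$ on $n$ variables in time $\exp(n^{1-\eta}\log^{O(1)}(|F|+S))$, where $S$ is
  the size of the smallest such proof. Then $3$-$\SAT$ with $m$ clauses can be
  solved in time $2^{m^{1-\eta+o(1)}}$. The same holds for regular resolution
  refutations of unsatisfiable CNF.
\end{corollary}
\begin{proof}
  Run the algorithm on the formula of Theorem~\ref{thm:hard} for the
  $\exp(n^{1-\eta}\log^{O(1)}n)$ steps that suffice in the satisfiable case. In
  the other case, for large $m$, no proof can be written in that time. For the
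  last claim, $\FBDD$ whose sinks are all labeled with falsified clauses are the
  same as regular refutations, up to a polynomial change in
  size~\cite[Section 18.2]{Jukna12}. \qed
\end{proof}

With lemmas, these formulas are easy whether or not $\varphi$ is satisfiable.
One first resolves away the additional block $B_e$ and then follows the pointers
through the blocks $B_{u,1}$.

\section{Future work}
\label{sec:future}

We have shown that a $\kcpsp$ or $\MICE$ proof of polynomial size allows the
models of a polynomial-size CNF to be counted in time $2^{n^{2/3+o(1)}}$. We do
not know whether the exponent $2/3$ can be lowered to the $1/2$ known for
resolution. Our bound also stops improving on exhaustive search when $\log S$
reaches about $\sqrt n/\log^{3/2}n$, because each round costs a factor $2^L$ in
the set cover. It would be interesting to treat all proofs of size
$2^{n^{1-\Omega(1)}}$. Finally, our argument uses the fact that the nodes of an
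$\FBDD$ compute restrictions of the input. This fails for deterministic DNNF,
and we leave open whether proof systems built on them admit a comparable search
algorithm.

\end{document}
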